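# Mirror Traps for the Distributed Method of Multipliers in Source Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the local guarantees of the distributed method of multipliers can be made global for nonconvex source localization in dimension at least two. Each augmented Lagrangian is decreased until approximate first order and blockwise second order conditions hold, and the penalties are fixed weights times a nondecreasing factor $t_k$. Suppose that the ranges are exact, that the sensors are in general position, and that the sensors on each facet of their convex hull form a connected subnetwork. Then the source is a limit point of every run, for all weights, if and only if it lies in the convex hull and $(t_0+\dots+t_K)/t_K$ is unbounded. Necessity follows from a construction with unequal weights, which holds some of the estimates near a mirror image of the source forever and is robust to small noise. For the centralized method the convex hull condition disappears, so distributing the problem can by itself destroy global convergence. One additional scalar constraint per edge removes this loss.

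## 1 Introduction

A standard way to distribute a constrained problem is to give each node a copy of the decision variable and to require that neighboring copies agree. Farina, Garulli, Giannitrapani and Notarstefano [1] showed that their asynchronous algorithm ASYMM reproduces an inexact method of multipliers on this reformulation. Their convergence discussion is local. Their example with nonconvex constraints is source localization, in which each sensor confines the source to an annulus. It is natural to ask whether the guarantee can be made global on this example, and whether the copies cost anything compared with running the method on the original problem.

The local theory of the method of multipliers is developed in [2] and is extended to consensus constraints in [3]. From remote starting points, general theorems allow limit points that are only stationary for the constraint violation [4], unless a further condition such as an error bound is imposed [5]. An example separating the classical method from its safeguarded variant is given in [6]. Multiplier methods for nonconvex localization have been studied through first order conditions [7] or started from a convex relaxation [8].

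The convex hull of the sensors is known to limit *convex relaxations* that replace spheres by balls [9, 10]. This limitation can be avoided by treating $\|x\|^2$ as a further variable [11, 12]. These results do not describe the iterates of a local method that keeps the nonconvex constraints.

The main contribution here is a family of counterexamples. Suppose that the sensors are in general position and that the source lies beyond a facet of their hull whose sensors form a connected subnetwork. Then there are penalty weights for which the estimates of these sensors stay near the reflection of the source in the facet. This happens for an open set of initial estimates with zero initial multipliers, and for every common growth law of the penalties (Theorem 4). The obstruction is different from convergence to an infeasible stationary point. With exact ranges and constant penalties, the trapped iterates do not converge, and they satisfy all constraints on average. A second trap works for every source position when the penalties grow geometrically (Theorem 5).

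Matching convergence results show that these are the only two obstructions in the setting of the abstract, and that the first one is caused by the copies (Theorem 10). Finally, the adaptive penalty rule of ASYMM is shown to fail on three nodes for every growth factor $\beta>1$, on an instance where capping the penalties restores convergence.

Some of the tools are borrowed. Drawing global information from second order conditions on quadratic problems is in the spirit of [13]. The distance to a multiplier is the Lyapunov function of [14]. Averaging residuals and bounding multipliers through strict feasibility are standard in convex duality [15].

Section 2 describes the model, and Section 3 constructs the traps. Section 4 proves the converse results. Section 5 gives two examples, and Section 6 concludes.

## 2 Set-up and Preliminaries

### 2.1 Notation and definitions

Norms are Euclidean, and $\|v\|_P^2=v^\top Pv$. A bold symbol stacks one vector per node, and $\mathbf x_A$ is the part belonging to a node set $A$. For a point $p\in\mathbb R^n$, the stack of copies of $p$ is $\mathbf p$. The letter $C$ denotes positive constants, independent of the iteration, which may change from line to line. Points of $\mathbb R^n$ are in *general position* if no $n+1$ of them lie on a hyperplane.

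### 2.2 Source Localization Problem

Sensors at $c_1,\dots,c_N\in\mathbb R^n$ communicate over a graph $\mathcal G=(\mathcal V,\mathcal E)$. Their convex hull is $Q$, and the source is $x^\star$. Define
$$h_i(x)=\tfrac12\left(\|x-c_i\|^2-\|x^\star-c_i\|^2\right).$$
Node $i$ knows an annulus centered at $c_i$ that contains $x^\star$. This annulus can be written as $h_i(x)\in I_i$, where $I_i$ is a compact interval containing $0$. The problem is
$$\text{minimize }\sum_{i=1}^N f_i(x)\quad\text{subject to }h_i(x)\in I_i,\quad i\in\mathcal V. \tag{CEN}$$
The noise level $\Delta$ is the largest norm of a point of $I_1\times\dots\times I_N$. The following assumption is always in force.

**Assumption 1.** The graph is connected, $n\ge2$ and $\Delta\le1$. The sensors do not all lie on a hyperplane. Each $f_i$ is $C^2$ with bounded Hessian.

If $\Delta=0$, then $x^\star$ is the only feasible point, since the bisector of two feasible points would contain all the sensors.

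### 2.3 Equivalent Formulations and Method of Multipliers

The distributed formulation is
$$\text{minimize }\sum_{i=1}^N f_i(x_i)\quad\text{subject to }x_i-x_j=0,\ (i,j)\in\mathcal E,\qquad h_i(x_i)\in I_i,\ i\in\mathcal V. \tag{DIS}$$
Each edge is listed once. This amounts to merging the two multipliers and the two penalties that [1] attaches to it.

The extended formulation (EXT) adds to (DIS) the redundant constraints
$$\tfrac12\left(\|x_i\|^2-\|x_j\|^2\right)=0,\qquad (i,j)\in\mathcal E.$$
They couple only neighbors and need one more scalar multiplier per edge.

In each formulation, write the cost as $f(\mathbf x)$ and the constraints as $H(\mathbf x)\in Z$. The box $Z$ has factors $I_i$ and $\{0\}$, and $H(\mathbf x^\star)=0$. The Jacobian of $H$ is $J$. In (CEN), $\mathbf x$ has a single block.

Each constraint has a positive penalty. These form a diagonal matrix $P_k$, nondecreasing in $k$. Up to a constant, the augmented Lagrangian of cycle $k$ is
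$$\mathcal L_k(\mathbf x)=\min_{z\in Z}\mathcal L_k(\mathbf x,z),\qquad \mathcal L_k(\mathbf x,z)=f(\mathbf x)+\tfrac12\|H(\mathbf x)-z+P_k^{-1}\theta^k\|_{P_k}^2 .$$
Let $z^{k+1}$ be the minimizing $z$ at $\mathbf x^{k+1}$. The multiplier update is
$$\theta^{k+1}=\theta^k+P_kr^{k+1},\qquad r^{k+1}=H(\mathbf x^{k+1})-z^{k+1}. \tag{1}$$
Unlike in [1, Section 6.1], distances are squared, which makes the constraints smooth, and each annulus carries a single multiplier, as in [2, Section 3.2]. For $\Delta=0$, this is the usual method for equality constraints.

A *run* is a sequence that obeys (1) and the following conditions, with tolerances $0\le\varepsilon_k\le1$.

- **(R1)** $\|\nabla_{\mathbf x}\mathcal L_k(\mathbf x^{k+1},z^{k+1})\|\le\varepsilon_k$.
- **(R2)** $\nabla^2_{x_ix_i}\mathcal L_k(\mathbf x^{k+1},z^{k+1})\succeq-\varepsilon_kI$ for every block $i$.
- **(R3)** $\mathbf x^{k+1}$ lies in the connected component of $\{\mathcal L_k\le\mathcal L_k(\mathbf x^k)\}$ that contains $\mathbf x^k$.

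The following growth bounds will be used repeatedly:
$$|f(\mathbf x)|\le C(1+\|\mathbf x\|^2),\qquad (h_i(x)-z_i)^2\ge\tfrac18\|x\|^4-C\quad(z_i\in I_i). \tag{2}$$
They show that the component in (R3) is compact. A minimizer of $\mathcal L_k$ over this component satisfies (R1) and (R2) with $\varepsilon_k=0$, since otherwise $\mathcal L_k$ would decrease along a short segment. Hence runs exist from every starting point.

*Remark 1.* By [1, Theorem 8], a cycle of ASYMM is a warm-started block gradient descent. With valid Lipschitz stepsizes it satisfies (R3), whatever the order of awakenings. Condition (R1) corresponds to the gradient bound in [1, Proposition 10], and (R2) is weaker than the local convexity assumed there. Here (R1) and (R2) are hypotheses on the inner solver. It is not claimed that the logic-AND of [1] enforces them.

Except in Sections 4.3 and 5.1, the penalties are $P_k=t_kP$ with $1=t_0\le t_1\le\cdots$. The entries of $P$ are called *weights*. Put
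$$B_K=\frac{t_0+\dots+t_K}{t_K}.$$
For constant or polynomial $t_k$ one has $B_K\to\infty$. For $t_k=\beta^k$ with $\beta>1$ one has $B_K<\beta/(\beta-1)$.

Condition (R1) can be rewritten as
$$\|\nabla f(\mathbf x^{k+1})+J(\mathbf x^{k+1})^\top\theta^{k+1}\|\le\varepsilon_k. \tag{3}$$
Each component $z_s^{k+1}$ is a projection onto an interval containing $0$. Therefore $\theta_s^{k+1}z_s^{k+1}\ge0$, that is,
$$\theta_s^{k+1}r_s^{k+1}\le\theta_s^{k+1}H_s(\mathbf x^{k+1}). \tag{4}$$

The second order condition enters the general results only through the next lemma.

**Lemma 1.** *In each formulation, the quadratic function $(\theta^{k+1})^\top H$ has Hessian $\operatorname{diag}(m_iI)$, and along any run*
$$m_i\ge-C(1+\pi_i^k).$$
*Here $\pi_i^k$ is the sum of the penalties of the constraints involving $x_i$, and $C$ depends only on the costs and the sensors.*

*Proof.* Each component of $H$ has a Hessian of this form. The matrix in (R2) equals
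$$\nabla^2_{x_ix_i}f+m_iI+J_i^\top P_kJ_i,$$
where $J_i$ is the Jacobian with respect to $x_i$. Since $n\ge2$, there is a unit vector $v$ orthogonal to $x_i^{k+1}$.

Consider the derivatives of the constraints along $v$. For a consensus constraint at node $i$ the derivative has norm $1$. For a range constraint centered at $c_j$ it equals $-v^\top c_j$. For an additional constraint of (EXT) it vanishes. Hence $\|J_iv\|_{P_k}^2\le C\pi_i^k$, and testing (R2) on $v$ proves the claim. ∎

## 3 Mirror Traps

In this section constants do not depend on $\{t_k\}$, on $\Delta$, on the run, or on the parameter $M$ introduced below, unless this is indicated.

### 3.1 Construction

Let $F$ be a set of $n$ affinely independent sensors whose hyperplane misses $x^\star$. Let $p$ be the reflection of $x^\star$ in this hyperplane. Then $p\ne x^\star$ and $h_i(p)=0$ for all $i\in F$.

Let $A\supseteq F$ induce a connected subgraph, and choose a spanning tree of that subgraph. Call *stiff* the consensus constraints of this tree and the range constraints of $F$. Call all other constraints *weak*. The subscripts $S$ and $W$ refer to these two groups. Give weight $M\ge1$ to the stiff constraints and weight $1$ to the weak ones. In (CEN), $\mathbf x_A$ means the single block, and the stiff constraints are the ranges of $F$.

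The map $H_S$ depends only on $\mathbf x_A$, vanishes at $\mathbf p_A$, and has a square Jacobian. This Jacobian is invertible at $\mathbf p_A$. Indeed, a vector in its kernel has equal blocks, and they are orthogonal to the $n$ linearly independent vectors $p-c_i$, $i\in F$.

Fix $0<\eta_0<\|p-x^\star\|/2$ so that, on the ball $\|\mathbf x_A-\mathbf p_A\|\le\eta_0$, this Jacobian is invertible and $\mathbf p_A$ is the only zero of $H_S$.

Take $\theta^0=0$, and scale the multipliers by setting $u^0=0$ and $u^{k+1}=\theta^{k+1}/t_k$. With $\alpha_0=1$ and $\alpha_k=t_{k-1}/t_k\le1$, the update becomes
$$u^{k+1}=\alpha_ku^k+Pr^{k+1}=\frac1{t_k}\sum_{l=0}^kt_lPr^{l+1}. \tag{5}$$

The derivatives of $f$ and $H_W$ with respect to $\mathbf x_A$ depend only on $\mathbf x_A$. Dividing the $\mathbf x_A$-part of (3) by $t_k$ therefore gives
$$\|u_S^{k+1}\|\le C_0\left(1+\|u_W^{k+1}\|\right)\qquad\text{if }\|\mathbf x_A^{k+1}-\mathbf p_A\|\le\eta_0. \tag{6}$$

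The next lemma shows that the descent cannot leave the mirror image while the scaled multipliers are bounded.

**Lemma 2.** *Let $0<\eta\le\eta_0$ and $U>0$. There are $\Delta_0>0$, $M_0$ and an open neighborhood $\Omega$ of $\mathbf p$, contained in $\{\|\mathbf x-\mathbf p\|<\eta\}$, with the following property. Let $\Delta\le\Delta_0$, $M\ge M_0$ and $\mathbf x^0\in\Omega$. If $\|\mathbf x_A^k-\mathbf p_A\|<\eta$ and $\|u^l\|\le U$ for all $l\le k$, then $\|\mathbf x_A^{k+1}-\mathbf p_A\|<\eta$.*

*Proof.* Constants in this proof may depend on $U$. Let $b>0$ be the minimum of $\|H_S\|$ on the set $\Sigma=\{\mathbf x:\|\mathbf x_A-\mathbf p_A\|=\eta\}$. Set
$$\Delta_0=b/8,\qquad\Omega=\{\mathbf x:\|\mathbf x-\mathbf p\|<\eta,\ \|H_S(\mathbf x_A)\|<b/4\}.$$
The function $\Phi=\mathcal L_k/t_k$ is
$$\Phi=\frac f{t_k}+\min_{z\in Z}\left\{\frac M2\Big\|H_S-z_S+\frac{\alpha_ku_S^k}M\Big\|^2+\frac12\|H_W-z_W+\alpha_ku_W^k\|^2\right\}.$$

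For $k=0$, the choice $z=0$ gives $\Phi(\mathbf x^0)\le Mb^2/32+C$. For $k\ge1$, (5) gives $\|Pr^k\|\le2U$, so $\|\mathbf x^k\|\le C$ by (2). The choice $z=z^k$ then gives $\Phi(\mathbf x^k)\le|f(\mathbf x^k)|+\frac12(3U)^2\le C$.

On $\Sigma$, if $M\ge8U/b$, the stiff term is at least
$$\frac M2\left(b-\Delta-\frac UM\right)^2\ge\frac{9Mb^2}{32}.$$
The sum of the other terms is at least $-C$ by (2), because $\mathbf x_A$ is bounded and every node outside $A$ has a weak range constraint.

Thus $\Phi>\Phi(\mathbf x^k)$ on $\Sigma$ when $M$ is large. The component in (R3) does not meet $\Sigma$, and the claim follows. ∎

### 3.2 Sources outside the convex hull

Let the sensors be in general position and let $x^\star\notin Q$. Then $x^\star$ violates the inequality defining some facet of $Q$. Call such a facet *visible*, and let $F$ be its $n$ sensors. All other sensors lie strictly on the same side of the facet as $p$, so
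$$\|p-c_i\|<R_i:=\|x^\star-c_i\|,\qquad i\notin F. \tag{7}$$
Assume that $F$ induces a connected subgraph, and take $A=F$.

The sensors outside $F$ disagree with $p$, so one might expect their multipliers to grow until the trap opens. By (7), however, $p$ is an average of points on each of their spheres. Their copies can cancel the residuals over time, and this keeps the scaled multipliers bounded.

**Lemma 3.** *In this setting there are positive constants $\eta_1\le\eta_0$, $M_1$ and $U_0$ with the following property. For every run of (DIS) with $\theta^0=0$ and $M\ge M_1$, if $\|\mathbf x_F^{k+1}-\mathbf p_F\|\le\eta_1$, then*
$$\|u_W^{k+1}\|\le\max\{\|u_W^k\|,U_0\}.$$

*Proof.* The proof is given in the Appendix. ∎

**Theorem 4.** *Let the sensors be in general position and let $x^\star\notin Q$. Suppose that the sensors $F$ of a visible facet induce a connected subgraph, and use the weights of Section 3.1 with $A=F$. For every sufficiently small $\eta>0$ there are $\Delta_0>0$, $M_0$ and an open neighborhood $\Omega$ of $\mathbf p$ such that the following holds.*

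*If $\Delta\le\Delta_0$ and $M\ge M_0$, then, for every sequence $\{t_k\}$, every run of (DIS) with $\mathbf x^0\in\Omega$ and $\theta^0=0$ satisfies*
$$\|x_i^k-p\|<\eta\qquad\text{for all }i\in F\text{ and all }k\ge0.$$
*In particular, these estimates stay at distance at least $\|p-x^\star\|/2$ from the source.*

*Proof.* Let $\eta\le\eta_1$. Apply Lemma 2 with $U=U_0+C_0(1+U_0)$, and enlarge $M_0$ so that $M_0\ge M_1$. The three bounds
$$\|\mathbf x_F^l-\mathbf p_F\|<\eta,\qquad\|u_W^l\|\le U_0,\qquad\|u^l\|\le U$$
hold for $l=0$. If they hold for all $l\le k$, then Lemma 2, Lemma 3 and (6) give them, in this order, for $l=k+1$. ∎

### 3.3 Fast penalty growth

When $B_K$ is bounded, the sum in (5) discounts old residuals. No condition on the geometry is then needed.

**Theorem 5.** *Let $B=\sup_KB_K<\infty$. For every source position, every connected graph and each of the three formulations, there is a point $p\ne x^\star$ with the following property.*

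*For every sufficiently small $\eta>0$ there are weights $P$, a number $\Delta_0>0$ and an open neighborhood $\Omega$ of $\mathbf p$ such that, if $\Delta\le\Delta_0$, every run with $\mathbf x^0\in\Omega$ and $\theta^0=0$ satisfies $\|\mathbf x^k-\mathbf p\|<\eta$ for all $k$.*

*Proof.* Choose $n+1$ affinely independent sensors. Some barycentric coordinate of $x^\star$ with respect to them is nonzero, so $n$ of them span a hyperplane missing $x^\star$. Take these as $F$, and take $A=\mathcal V$.

If $\mathbf x^1,\dots,\mathbf x^{k+1}$ are within $\eta_0$ of $\mathbf p$, then (5) gives $\|u_W^{k+1}\|\le CB$. By (6), $\|u^{k+1}\|\le U$ for some $U$ that depends on $B$ but not on $M$. Induction with Lemma 2 proves the statement for every $M\ge M_0$. ∎

## 4 Convergence Analysis

Write $\mathbf e^k=\mathbf x^k-\mathbf x^\star$. In this section constants may also depend on $P$ and $\theta^0$. The convergence estimates do not use (R3), and the iterates are not assumed to be bounded.

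### 4.1 Feasibility on average

**Lemma 6.** *In each formulation, every run satisfies*
$$(\theta^{k+1})^\top r^{k+1}\le\varepsilon_k\|\mathbf e^{k+1}\|-\nabla f(\mathbf x^\star)^\top\mathbf e^{k+1}+C(1+\|P_k\|)\|\mathbf e^{k+1}\|^2 .$$

*Proof.* The quadratic function $\ell=(\theta^{k+1})^\top H$ vanishes at $\mathbf x^\star$. Expanding it around $\mathbf x^{k+1}$ gives
$$\ell(\mathbf x^{k+1})=\nabla\ell(\mathbf x^{k+1})^\top\mathbf e^{k+1}-\tfrac12\sum_im_i\|e_i^{k+1}\|^2 .$$
Now apply (3), (4), Lemma 1 and the Lipschitz continuity of $\nabla f$. ∎

For a function $\phi$ of $\mathbf x$, define the weighted average
$$\langle\phi\rangle_K=\frac1{T_K}\sum_{k=0}^Kt_k\,\phi(\mathbf x^{k+1}),\qquad T_K=\sum_{k=0}^Kt_k .$$

**Lemma 7.** *In each formulation and for every source position, every run satisfies*
$$\|\langle H\rangle_K\|\le CB_K^{-1/2}+\Delta.$$

*Proof.* By (1), Lemma 6 and (2),
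$$\begin{aligned}\|\theta^{k+1}\|_{P^{-1}}^2-\|\theta^k\|_{P^{-1}}^2&=2t_k(\theta^{k+1})^\top r^{k+1}-t_k^2\|r^{k+1}\|_P^2\\&\le t_k^2\left[C(1+\|\mathbf e^{k+1}\|^2)-\|r^{k+1}\|_P^2\right]\le Ct_k^2 .\end{aligned}$$
Since $\sum_{k\le K}t_k^2\le t_KT_K$, it follows that $\|\theta^{K+1}-\theta^0\|\le C\sqrt{t_KT_K}$. On the other hand, $\theta^{K+1}-\theta^0=P\sum_{k\le K}t_kr^{k+1}$. Divide by $T_K$ and use $\|z^{k+1}\|\le\Delta$. ∎

*Remark 2.* Suppose that $\Delta=0$ and $\sup_K B_K=\infty$. By Lemma 7, the limit of any convergent run is feasible, and hence equals $\mathbf x^\star$. The runs in Theorem 4 therefore do not converge in this case, although their averaged residuals tend to zero along a subsequence.

### 4.2 An exact criterion

The next lemma identifies when feasibility on average locates the source.

**Lemma 8.** *Let $x^\star=\sum_ia_ic_i$ with $\sum_ia_i=1$, and put $e_i=x_i-x^\star$. In (DIS), the function $\sum_ia_i\|e_i\|^2$ is a linear combination of the components of $H$. Moreover, there is a vector $\sigma$ such that*
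$$\sigma^\top H(\mathbf x)\ge\|\mathbf x-\mathbf x^\star\|^2\quad\text{for all }\mathbf x \tag{8}$$
*in (CEN) and (EXT) for every $x^\star$, and in (DIS) if $x^\star\in\operatorname{int}Q$.*

*Proof.* One has
$$h_i(x_i)=(x^\star-c_i)^\top e_i+\tfrac12\|e_i\|^2. \tag{9}$$
The linear form $\sum_ia_i(x^\star-c_i)^\top e_i$ vanishes when all $e_i$ agree. Since the graph is connected, it is a linear combination of the consensus constraints. This proves the first claim.

Coefficients $a_i$ always exist by Assumption 1. In (CEN), (9) gives $\sum_ia_ih_i(x)=\frac12\|x-x^\star\|^2$. In (DIS) with $x^\star\in\operatorname{int}Q$, all $a_i$ can be chosen positive. In (EXT), every difference $\|e_j\|^2-\|e_i\|^2$ is a combination of edge constraints along a path. Hence
$$\|e_j\|^2=\sum_ia_i\|e_i\|^2+\sum_ia_i\left(\|e_j\|^2-\|e_i\|^2\right)$$
is a combination of the components of $H$ for every $j$. In each case (8) follows. ∎

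**Proposition 9.** *Consider (CEN) or (EXT) with any source, or (DIS) with $x^\star\in Q$. On every connected graph and for all weights, every run satisfies*
$$\langle\|\mathbf x-\mathbf x^\star\|^2\rangle_K\le C\left(B_K^{-1/4}+\Delta^{1/2}\right).$$

*Proof.* Put $\delta=B_K^{-1/2}+\Delta\le2$. For (CEN) and (EXT), Lemma 7 and (8) give the bound $C\delta$.

For (DIS), choose all $a_i\ge0$. Lemmas 7 and 8 give $\sum_ia_i\langle\|e_i\|^2\rangle_K\le C\delta$. Hence $\|\langle e_i\rangle_K\|\le C\sqrt\delta$ at a node with $a_i\ge1/N$. The averaged consensus residuals are at most $C\delta$, so this bound extends to all nodes. Averaging (9) now gives $\langle\|e_j\|^2\rangle_K\le C\sqrt\delta$ for every $j$. ∎

For a given sequence $\{t_k\}$, say that the method is *globally convergent* if, for all weights $P$, every run satisfies
$$\liminf_{k\to\infty}\|\mathbf x^k-\mathbf x^\star\|=0.$$

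**Theorem 10.** *Let Assumption 1 hold, with $\Delta=0$ and $P_k=t_kP$.*

1. *The method is globally convergent on (CEN) if and only if $\sup_KB_K=\infty$. The same is true on (EXT).*
2. *Suppose also that the sensors are in general position and that the sensors of each facet of $Q$ induce a connected subgraph, as in the complete graph. Then the method is globally convergent on (DIS) if and only if*
$$\sup_KB_K=\infty\qquad\text{and}\qquad x^\star\in Q.$$

*Proof.* Sufficiency follows from Proposition 9 along a subsequence on which $B_K\to\infty$, because $T_K\to\infty$. The growth condition is necessary by Theorem 5. The condition $x^\star\in Q$ is necessary for (DIS) by Theorem 4. ∎

### 4.3 Bounded penalties

With bounded penalties the whole sequence can be controlled. The penalties may now be raised separately, by any rule.

**Proposition 11.** *Consider (CEN) or (EXT) with any source, or (DIS) with $x^\star\in\operatorname{int}Q$. If $P_k$ is nondecreasing and bounded, then every run satisfies*
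$$\sum_{k=1}^{K}\|\mathbf e^k\|^2\le C(1+K\Delta)+\sum_{k<K}\varepsilon_k^2,$$
*where $C$ may depend on $P_0$ and on the bound. In particular, $\mathbf x^k\to\mathbf x^\star$ if $\Delta=0$ and $\sum_k\varepsilon_k^2<\infty$.*

*Proof.* The vectors $x^\star-c_i$ span $\mathbb R^n$, so $J(\mathbf x^\star)$ has full column rank. Choose $\theta^\star$ with $J(\mathbf x^\star)^\top\theta^\star=-\nabla f(\mathbf x^\star)$, and put $\hat\theta=\theta^\star+\kappa\sigma$ with $\kappa>0$. By (8),
$$\hat\theta^\top r^{k+1}\ge-\nabla f(\mathbf x^\star)^\top\mathbf e^{k+1}+(\kappa-C)\|\mathbf e^{k+1}\|^2-\|\hat\theta\|\Delta .$$
The proof of Lemma 6 did not use the form of $P_k$. Hence, for a sufficiently large fixed $\kappa$,
$$2(\theta^{k+1}-\hat\theta)^\top r^{k+1}\le2\varepsilon_k\|\mathbf e^{k+1}\|-2\|\mathbf e^{k+1}\|^2+C\Delta\le\varepsilon_k^2-\|\mathbf e^{k+1}\|^2+C\Delta .$$
Let $V_k=\|\theta^k-\hat\theta\|^2_{P_k^{-1}}$. From (1) and $P_{k+1}\succeq P_k$,
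$$V_{k+1}\le V_k+2(\theta^{k+1}-\hat\theta)^\top r^{k+1}.$$
Summing over $k<K$ completes the proof. ∎

## 5 Examples

### 5.1 The penalty rule of ASYMM

In [1], the penalty of an equality constraint $H_s=0$ is multiplied by $\beta$ whenever
$$\|H_s(\mathbf x^{k+1})\|>\gamma\|H_s(\mathbf x^k)\|. \tag{10}$$
Consider (DIS) on the path with edges $(1,3)$ and $(2,3)$, with exact ranges, costs $f_i(x)=\|x\|^2$, and
$$c_1=(-1,1),\qquad c_2=(1,1),\qquad c_3=(0,3),\qquad x^\star=(0,2).$$
The source is interior to $Q$. By Proposition 11, if the penalties are capped at any level, every run with square summable tolerances converges to it. Without a cap this is false.

**Proposition 12.** *Let $\beta>1$, $0<\gamma<1$ and $p=(0,0)$. For every sufficiently small $\eta>0$ there are initial penalties, a number $\bar\varepsilon>0$ and a nonempty open set of initial estimates with the following property.*

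*Every run from this set, with $\theta^0=0$, $\varepsilon_k\le\bar\varepsilon$ and rule (10), stays in the ball $\|\mathbf x-\mathbf p\|<\eta$. Moreover, every $\mathcal L_k$ is strongly convex on this ball.*

*Proof.* Use the weights of Theorem 5 with $F=\{1,2\}$ and $B=\beta/(\beta-1)$. The only weak constraint is $h_3$, and $h_3(p)=4$. It will be shown by induction that (10) holds for every constraint in every cycle.

Suppose that it held in cycles $0,\dots,k-1$, so that $P_l=\beta^lP$ for $l\le k$. The induction in Theorem 5 gives $\|\mathbf x^l-\mathbf p\|<\eta$ and $\|u^l\|\le U$ for $l\le k+1$. For $1\le l\le k+1$, (5) gives $\|H_S(\mathbf x^l)\|\le2U/M$, and so $\|\mathbf x^l-\mathbf p\|=O(1/M)$. Here and below, the implied constants are independent of $k$, $M$ and $\bar\varepsilon$.

Since $\nabla f(\mathbf p)=0$ and $u^0=0$, (3) yields $J(\mathbf p)^\top u^l=O(1/M+\bar\varepsilon)$ for $0\le l\le k+1$. By (5), the same estimate holds for $J(\mathbf p)^\top PH(\mathbf x^l)$ when $l\ge1$. The weak entry of $PH(\mathbf x^l)$ is $4+O(1/M)$, and the stiff Jacobian is invertible. Therefore
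$$PH(\mathbf x^l)=w+O(1/M+\bar\varepsilon),\qquad1\le l\le k+1,$$
where $w$ is the unique vector in $\ker J(\mathbf p)^\top$ with weak entry $4$.

The range entries of $w$ are $-6,-6,4$, and its edge entries are $(6,-6)$ and $(-6,-6)$. None of these five entries vanishes. Thus (10) holds for $k\ge1$ if $M$ is large and $\bar\varepsilon$ is small. It also holds for $k=0$ if $\mathbf x^0\in\Omega$ satisfies $\|H_S(\mathbf x^0)\|<1/M$ and $|h_3(x_3^0)-4|<1/M$. This completes the induction.

Finally, on the ball the Hessian of $\mathcal L_k/t_k$ is
$$\frac{\nabla^2f}{t_k}+J^\top PJ+\sum_s(\alpha_ku^k+PH)_s\nabla^2H_s\succeq\big(M(a-C\eta)-C\big)I,$$
with $a>0$ and $C$ independent of $M$ and $\eta$. The right side is positive definite for small $\eta$ and large $M$. ∎

Thus local strong convexity and exact minimization do not ensure that rule (10) leads to feasibility.

### 5.2 Equal penalties

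The unequal weights in Theorem 4 can be replaced by clusters of sensors.

**Proposition 13.** *There is a planar instance on a complete graph, with zero costs, exact ranges and some coincident sensors, that has the following property. For $P=I$ and every sequence $\{t_k\}$, some run of (DIS) stays bounded away from $\mathbf x^\star$.*

*Proof.* Apply Theorem 4 to three sensors on a complete graph, with $F=\{1,2\}$, zero costs and an integer $M\ge M_0$. Let $(y_1^k,y_2^k,y_3^k)$ be a trapped run with $\varepsilon_k=0$.

Now place $M$ sensors at $\sqrt Mc_1$, another $M$ at $\sqrt Mc_2$, one at $\sqrt Mc_3$, and the source at $\sqrt Mx^\star$. Join all pairs of nodes and start from zero multipliers. Give each node of cluster $i$ the estimate $\sqrt My_i^k$.

On vectors that are constant on clusters, each stiff squared term of the three-node problem appears with total factor $M^3$. Each weak one appears with total factor $M^2$. The new augmented Lagrangian, restricted to these vectors, is therefore $M^2$ times the old one. This gives (R3).

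By symmetry, the gradient at the new iterate is constant on clusters. It is also orthogonal to all such vectors, so it vanishes and (R1) holds.

Let $D$ be the diagonal Hessian block at a node of a cluster of size $m$. Moving the whole cluster along $v$ gives the second derivative
$$m\,v^\top Dv-m(m-1)t_k\|v\|^2.$$
It is nonnegative by (R2) for the three-node run. Hence $D\succeq0$, which is (R2). ∎

## 6 Conclusions

Under the hypotheses of Theorem 10, the local guarantee for the distributed method of multipliers can be made global exactly when the source lies in the convex hull of the sensors and $B_K$ is unbounded. The growth restriction is shared by the centralized method. The geometric restriction comes from the local copies, and agreement on their squared norms removes it.

Two cases remain unresolved: sources outside the hull when no visible facet induces a connected subgraph, and the exact criterion for one prescribed choice of weights.

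## Appendix

### Proof of Lemma 3

Write $\mathbf x=\mathbf x^{k+1}$, $u=u^{k+1}$, $r=r^{k+1}$ and $O=\mathcal V\setminus F$. Suppose that $\|\mathbf x_F-\mathbf p_F\|\le\eta_1$, where $\eta_1\le\eta_0$ will be chosen in Step 3. The constants $C$ do not depend on $\eta_1$.

*Step 1: the weak multipliers are controlled by the nodes of $O$.* Label the nodes so that $1\in F$, and set
$$q_i=\frac1{t_k}\sum_{l=0}^kt_l\left(x_i^{l+1}-x_1^{l+1}\right).$$
By (5), the entry of $u$ on an edge $(i,j)$ is $q_i-q_j$ if the edge is weak and $M(q_i-q_j)$ if it is stiff.

For $i\in O$, let $\lambda_i$ be the entry of $u$ for $h_i$, and let $\mathcal N_i$ be the set of neighbors of $i$. Define
$$d_i=\sum_{j\in\mathcal N_i}(q_i-q_j),\qquad\omega=\sum_{i\in O}\left(\|d_i\|+|\lambda_i|\right).$$

The stiff edges span $F$ and $q_1=0$, so $\|\mathbf q_F\|\le C\|u_S\|/M$. The principal submatrix of the graph Laplacian indexed by $O$ is invertible, because the graph is connected and $F\neq\emptyset$. Hence $\|\mathbf q_O\|\le C(\omega+\|\mathbf q_F\|)$. Together with (6), this gives
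$$\|u_W\|\le C\omega+\frac{C(1+\|u_W\|)}M.$$
Therefore, for $M\ge M_1$ with $M_1$ large enough,
$$\|u_W\|\le C_1(1+\omega). \tag{11}$$

*Step 2: comparison with other positions of the nodes of $O$.* Define
$$\psi(\mathbf y)=u_W^\top H_W(\mathbf x_F,\mathbf y),\qquad\mathbf y=(y_i)_{i\in O}.$$
This is a quadratic function with Hessian $\operatorname{diag}(\lambda_iI)$.

Every constraint involving a node of $O$ is weak. After division by $t_k$, Lemma 1 gives $\lambda_i\ge-C$, and (3) gives $\|\nabla\psi(\mathbf x_O)\|\le C(1+\|\mathbf x\|)$. Neither constant depends on $M$.

Let $Y=\{\mathbf y:\|y_i-c_i\|\le2R_i\text{ for all }i\in O\}$. Expanding $\psi$ around $\mathbf x_O$ gives
$$u_W^\top H_W(\mathbf x)\le\min_{\mathbf y\in Y}\psi(\mathbf y)+C(1+\|\mathbf x\|^2). \tag{12}$$

*Step 3: use of the geometry.* Replacing $\mathbf x_F$ by $\mathbf p_F$ changes only the edge terms of $\psi$, and it changes them by at most $C\eta_1\|u_W\|$. After this replacement, collecting the edge terms by node gives
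$$\psi(\mathbf y)\le\sum_{i\in O}\left[d_i^\top(y_i-p)+\lambda_ih_i(y_i)\right]+C\eta_1\|u_W\|.$$
Let $v_i$ be a unit vector with $d_i^\top v_i=\|d_i\|$. Using (7), the $i$-th bracket can be bounded as follows.

- At $y_i=c_i-R_iv_i$, it is at most $-(R_i-\|p-c_i\|)\,\|d_i\|$.
- If $\lambda_i\ge0$, then at $y_i=p$ it equals $-|h_i(p)|\,|\lambda_i|$.
- If $\lambda_i<0$, then at $y_i=c_i-2R_iv_i$ it is at most $-\frac32R_i^2\,|\lambda_i|$.

All these points satisfy $\|y_i-c_i\|\le2R_i$, and the three coefficients are nonzero by (7). Taking the better of the two applicable choices at each node gives a constant $a>0$ such that
$$\min_Y\psi\le-a\omega+C\eta_1\|u_W\|.$$
Put $a_1=a/(2C_1)$ and choose $\eta_1$ so that $C\eta_1\le a_1$. Then (11) and (12) yield
$$u_W^\top H_W(\mathbf x)\le C(1+\|\mathbf x\|^2)-a_1\|u_W\|. \tag{13}$$

*Step 4: large multipliers cannot grow.* By (5), (4) and (13),
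$$\begin{aligned}\|u_W\|^2&=\alpha_k^2\|u_W^k\|^2+2u_W^\top r_W-\|r_W\|^2\\&\le\|u_W^k\|^2-2a_1\|u_W\|+\left[C(1+\|\mathbf x\|^2)-\|r_W\|^2\right].\end{aligned}$$
The block $\mathbf x_F$ is bounded, and $r_W$ contains the range residual of every node of $O$. By (2), the last bracket is at most a constant $C_2>0$.

Consequently, either $\|u_W\|\le U_0:=C_2/(2a_1)$ or $\|u_W\|\le\|u_W^k\|$. ∎
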